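# LOCAL MAXIMAL MONOTONICITY, PRODUCTS OF BALLS, AND THE SHARP LOCALIZATION CONSTANT OF A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on Hölder tilt stability, Zheng and Ng showed that if $A$ is maximal monotone on a Hilbert space and $\sigma>0$, then $A+\sigma I$ is maximal in arbitrarily small products of balls centered on its graph. We determine when the shift can be removed. On a reflexive space, all maximal monotone operators through the origin are maximal in a given open convex neighborhood of the origin if and only if the normal cone mappings of lines are. Hence, on a Hilbert space, every product of balls centered on the graph works. In dimension at least three, products of balls for an equivalent Hilbert norm are the only bounded open products that work for all convex subdifferentials through the origin. For quasidense operators on an arbitrary Banach space, we find the exact factor by which the balls must be enlarged to test membership in the graph. It equals $1$ precisely for Hilbert spaces and Radon planes. Its largest value, $(1+\sqrt2)/2$, occurs precisely when the space is not uniformly nonsquare.

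**Key words.** local maximal monotonicity, quasidense operator, inner product space, Radon plane, uniformly nonsquare space, tilt stability

**AMS subject classifications.** 47H05, 49J53, 46C15, 90C31

## 1. Introduction

Throughout, $X$ is a real Banach space of dimension at least two. Recall that $(x,x^*)\in X\times X^*$ is *monotonically related* to a set $G\subset X\times X^*$ if
$$\langle x^*-y^*,x-y\rangle\ge0\quad\forall (y,y^*)\in G.$$
For $\bar z=(\bar x,\bar x^*)$ and $r,s>0$, let $B(\bar z;r,s):=B_X(\bar x,r)\times B_{X^*}(\bar x^*,s)$ denote the product of open balls.

**Definition 1.1.** *A multifunction $F:X\rightrightarrows X^*$ is maximal in a set $W\subset X\times X^*$ if $\operatorname{gph}(F)\cap W$ is monotone and contains every point of $W$ that is monotonically related to it.*

Poliquin and Rockafellar [14] used maximality in a product neighborhood of a graph point in their study of tilt stability. This property need not pass to a given smaller neighborhood, since shrinking $W$ discards some of the graph points against which a candidate is tested. Zheng and Ng [18] pointed out that this difficulty affects arguments in [14, 11]. They therefore required maximality in arbitrarily small neighborhoods [18, Definition 2.2]. Their equivalence between Hölder tilt stability and Hölder strong metric regularity for nonconvex functions [18, Theorem 5.7] rests on the following fact, obtained in the proof of [18, Lemma 2.3].

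**Theorem I.** *Let $A$ be maximal monotone on a Hilbert space, let $\sigma>0$, and let $\bar z\in\operatorname{gph}(A+\sigma I)$. For every $r>0$ and all sufficiently small $s>0$, the operator $A+\sigma I$ is maximal in $B(\bar z;r,s)$.*

The shift makes $(A+\sigma I)^{-1}$ Lipschitz, so that for small $s$ only one of the two balls restricts the graph. Other known localization results also restrict, in effect, a single variable.

On a reflexive space, a maximal monotone operator is maximal in every open convex set of the form $X\times V$ or $U\times X^*$ that meets its graph. These are the properties (FP) and (FPV); see [3, 13, 15]. Khanh, Khoa, Mordukhovich, and Phat [7, Theorem 3.3] compared, on reflexive spaces, the notion of [14] with Pennanen's notion [12] of local agreement with a maximal monotone operator. Their definitions use product neighborhoods, but the proof in the cited version yields maximality in sheared sets
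$$\{(x,x^*):x\in U,\ J(x)+\lambda x^*\in V\},$$
where $J$ is a duality mapping. We know of no result that removes the shift from Theorem I while keeping the balls, even in $\mathbb R^n$.

We show that on Hilbert spaces the shift can be removed and the radii can be arbitrary. We also show that the resulting statement fails for every non-Hilbert norm in dimension at least three, and we measure the failure exactly. To cover nonreflexive spaces we use quasidense operators, defined in section 2. This class contains all convex subdifferentials and, when $X$ is reflexive, all maximal monotone operators.

**Definition 1.2.** *A number $\rho\ge1$ is a localization factor of $X$ if the following holds for every quasidense $A$, every $\bar z\in\operatorname{gph}(A)$, and all $r,s>0$: each point of $B(\bar z;r,s)$ that is monotonically related to $\operatorname{gph}(A)\cap B(\bar z;\rho r,\rho s)$ lies in $\operatorname{gph}(A)$.*

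We prove that the least localization factor is
$$\Lambda(X):=\sup\left\{\frac{\langle x^*,x\rangle}{\|x-y\|+\|x^*-y^*\|}:\ \|x\|\le1,\ \|x^*\|\le1,\ \langle x^*,x\rangle>0=\langle y^*,y\rangle\right\}.\tag{1.1}$$
This number lies in $[1,(1+\sqrt2)/2]$, and we identify the spaces at both endpoints. The formula comes from a general principle: on a reflexive space, the worst operators for any open convex neighborhood are the normal cone mappings of lines. The principle contains the reflexive (FP) and (FPV) theorems as special cases.

Section 2 collects the tools, including a continuation lemma. Section 3 proves the reduction to lines and the Hilbert space result. Section 4 treats the constant (1.1). Section 5 classifies the bounded open products that work for all quasidense operators at once. It also shows that a single quasidense operator always admits small open product neighborhoods if convexity is not required. Section 6 returns to tilt stability and shows that the geometric obstruction does not affect the equivalence mentioned above.

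## 2. Preliminaries

Put $Z:=X\times X^*$. For $z=(x,x^*)$ and $g=(y,y^*)$ in $Z$, let
$$Q(z):=\langle x^*,x\rangle,\qquad [z,g]:=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
We write $\|z\|_1$, $|z|$, and $\|z\|_\infty$ for the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms of $(\|x\|,\|x^*\|)$. Then
$$Q(z+g)=Q(z)+[z,g]+Q(g),\qquad |[z,g]|\le|z||g|,\qquad |Q(z)|\le\tfrac12|z|^2 .$$
We call $e\in Z$ *null* if $Q(e)=0$. For $W\subset Z$, set $h_W(z):=\sup_{g\in W}[z,g]$. The unit product $\mathbf B:=B(0;1,1)$ has $h_{\mathbf B}=\|\cdot\|_1$.

A *line* is a one-dimensional linear subspace, and a *plane* is a two-dimensional one. For a closed subspace $L\subset X$, the normal cone mapping $N_L$ is the subdifferential of the indicator function of $L$. Its graph is $L\times L^\perp$, on which both $Q$ and $[\cdot,\cdot]$ vanish. Every null point $(y,y^*)$ lies in $\operatorname{gph}(N_L)$ for some line $L$: take $L=\mathbb Ry$ if $y\ne0$, and any line in $\ker y^*$ otherwise.

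Define
$$\Delta(z):=\tfrac12|z|^2+Q(z)\ \ge\ \tfrac12(\|x\|-\|x^*\|)^2 .$$
We call a maximal monotone operator $A$ *quasidense* if
$$\inf\{\Delta(g-z):g\in\operatorname{gph}(\tau A)\}=0\quad\forall z\in Z,\ \forall\tau>0 .$$
The notion is due to Simons. We include the multiplier $\tau$ so that the class is plainly invariant under translations and under the maps $(x,x^*)\mapsto(x/r,x^*/s)$. We use two known facts [15, 16]:

- Every maximal monotone operator on a reflexive space is quasidense.
- The subdifferential of a proper lower semicontinuous convex function on any Banach space is quasidense.

**Lemma 2.1.** *Let $g,g_0,z\in Z$ satisfy $Q(g-g_0)\ge0$ and $\Delta(g-z)\le\varepsilon$. Then $|g-z|\le3|z-g_0|+\sqrt{2\varepsilon}$.*

*Proof.* With $u:=g-z$ and $D:=|z-g_0|$, we have
$$0\le Q(u+z-g_0)\le\varepsilon-\tfrac12|u|^2+D|u|+\tfrac12D^2 .$$
Thus $(|u|-D)^2\le2D^2+2\varepsilon$, which gives the bound. ∎

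The next lemma shows that membership in the graph can be tested inside a tube around a segment.

**Lemma 2.2.** *Let $A$ be quasidense, $g_0\in\operatorname{gph}(A)$, $z\in Z$, and $\kappa\ge\max\{Q(z-g_0),0\}$. Suppose that, for some $\eta>0$, a set $W$ contains*
$$\bigcup_{t\in[0,1]}\left\{g:\ \|g-(1-t)g_0-tz\|_\infty\le\sqrt{t(1-t)\kappa}+\eta\right\}.$$
*If $z$ is monotonically related to $\operatorname{gph}(A)\cap W$, then $z\in\operatorname{gph}(A)$.*

*Proof.* Translate so that $g_0=0$, and put $\varphi(t):=\sqrt{t(1-t)\kappa}$. Fix $n\in\mathbb N$ and let $t_i:=i/n$. Choose
$$g_i=t_iz+u_i\in\operatorname{gph}(A),\qquad \Delta(u_i)\le1/n\qquad(0\le i\le n),$$
with $u_0=0$. Set $R_i:=|u_i|/\sqrt2$. Below, $C$ denotes constants independent of $i$ and $n$.

Lemma 2.1 gives $|u_i|\le C$. Since $Q(u_i)\le1/n-R_i^2$ and $|[u_i,u_{i+1}]|\le2R_iR_{i+1}$, monotonicity yields
$$0\le Q(g_{i+1}-g_i)\le Q(u_{i+1}-u_i)+\frac Cn\le\frac{C+2}n-(R_{i+1}-R_i)^2 .$$
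The norms of the two components of $u_{i+1}$ differ by at most $\sqrt{2/n}$, and the smaller is at most $R_{i+1}$. Hence
$$\|u_{i+1}\|_\infty\le R_i+C/\sqrt n.\tag{2.1}$$

We claim that, for all large $n$,
$$R_i^2\le\varphi(t_i)^2+1/n\qquad(0\le i\le n).\tag{2.2}$$
This is clear for $i=0$. Assume it for some $i<n$. By (2.1) and the uniform continuity of $\varphi$, we have $\|u_{i+1}\|_\infty\le\varphi(t_{i+1})+\eta$ once $n$ exceeds a bound independent of $i$. Thus $g_{i+1}\in W$. With $t:=t_{i+1}$, it follows that
$$0\le(1-t)Q(g_{i+1})+tQ(g_{i+1}-z)=Q(u_{i+1})+t(1-t)Q(z)\le\frac1n-R_{i+1}^2+\varphi(t)^2 .$$
This proves (2.2). The case $i=n$ gives $|g_n-z|^2\le2/n$. As $\operatorname{gph}(A)$ is norm closed, it contains $z$. ∎

When $X$ is reflexive, $[\cdot,\cdot]$ identifies the dual of $(Z,|\cdot|)$ isometrically with $Z$. We then regard subgradients and normals as elements of $Z$. In particular, $\nu$ is a Fréchet normal to $G\subset Z$ at $g\in G$ if $[\nu,g'-g]\le o(|g'-g|)$ as $g'\to g$ in $G$. The following is the reflexive version of [14, Theorem 2.1] for such normals; see [1] for Hilbert spaces.

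**Lemma 2.3.** *Let $X$ be reflexive and $A$ be maximal monotone. Every Fréchet normal $\nu$ to $\operatorname{gph}(A)$ satisfies $Q(\nu)\le0$.*

*Proof.* Let $\nu$ be normal at $g$. For $t>0$, choose $d_t$ with $g+d_t\in\operatorname{gph}(A)$ and $\Delta(d_t-t\nu)\le t^3$. By Lemma 2.1, $|d_t|=O(t)$ as $t\downarrow0$. Since $Q(d_t)\ge0$,
$$t^3\ge Q(d_t-t\nu)\ge-t[\nu,d_t]+t^2Q(\nu).$$
Therefore $tQ(\nu)\le[\nu,d_t]+t^2\le o(t)$. ∎

We also need Fabian's fuzzy sum rule [2]; see [10, Theorem 2.33]. Here $\hat\partial$ is the Fréchet subdifferential.

**Lemma 2.4.** *Let $G$ be a closed subset of a reflexive space, and let a locally Lipschitz function $\psi$ have a local minimum relative to $G$ at $\bar g$. For each $\varepsilon>0$ there exist a point $g$ with $|g-\bar g|\le\varepsilon$, a subgradient $\zeta\in\hat\partial\psi(g)$, and a Fréchet normal $\nu$ to $G$ at some point of $G$ such that $|\zeta+\nu|\le\varepsilon$.*

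## 3. Maximality in convex neighborhoods

In this section $X$ is reflexive and $W\subset Z$ is an open convex set containing $0$, possibly unbounded. Its gauge $\mu$ is Lipschitz, and $W=\{\mu<1\}$. Its polar $W^\circ:=\{h_W\le1\}$ is bounded. Each $n\in\partial\mu(g)$ lies in $W^\circ$ and satisfies $[n,g]=\mu(g)$.

**Proposition 3.1.** *Let $z\in Z$ and $\theta\in(\mu(z),1)$ satisfy*
$$Q(z)\le\theta\,h_W(z-e)\quad\text{for every null }e.\tag{3.1}$$
*Let $A$ be maximal monotone with $0\in A(0)$. If $z$ is monotonically related to $\operatorname{gph}(A)\cap W$, then $z\in\operatorname{gph}(A)$.*

*Proof.* Fix $\theta'\in(\theta,1)$, and let $S:=\operatorname{gph}(A)\cap\{\mu\le\theta'\}$. This set is closed and contains $0$, and $Q(g-z)\ge0$ on it. It is enough to prove
$$\inf_{g\in S}Q(g-z)=0.\tag{3.2}$$
Indeed, the segment from any $g_0\in S$ to $z$ lies in $\{\mu\le\theta'\}$, and $\{\mu\le\theta'\}+(1-\theta')W\subset W$. So Lemma 2.2 applies once $Q(g_0-z)$ is small enough.

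If $Q(z)=0$, then $g=0$ gives (3.2). Assume $Q(z)>0$, and put $\lambda_0:=Q(z)/\theta$. We first show that
$$[z,n]-\lambda Q(n)\le\theta\quad\forall n\in W^\circ,\ \forall\lambda\in[0,\lambda_0].\tag{3.3}$$
For $0\le\lambda<\lambda_0$, the point $z-\lambda n$ is not null, since otherwise (3.1) would give $Q(z)\le\theta\lambda<Q(z)$. By continuity, $Q(z-\lambda_0n)\ge0$, which is (3.3) at $\lambda=\lambda_0$. At $\lambda=0$ we have $[z,n]\le\mu(z)<\theta$. The left side of (3.3) is affine in $\lambda$, so (3.3) follows.

Now define
$$F_\lambda(g):=Q(g-z)+\lambda\mu(g),\qquad m(\lambda):=\inf_SF_\lambda\ge0 .$$
The main step is the implication
$$0<\lambda\le\lambda_0,\quad m(\lambda)<\theta'\lambda\quad\Longrightarrow\quad m(\lambda)\le\theta\lambda.\tag{3.4}$$

Take $\delta>0$ with $m(\lambda)+\delta<\theta'\lambda$, and choose $g^\circ\in S$ with $F_\lambda(g^\circ)<m(\lambda)+\delta$. Let $\varepsilon\in(0,1)$. In the $O(\varepsilon)$ terms below, $\lambda$, $\delta$, and $g^\circ$ are fixed. Ekeland's principle provides $\bar g\in S$ that minimizes $\psi:=F_\lambda+\varepsilon|\cdot-\bar g|$ over $S$ and satisfies
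$$F_\lambda(\bar g)\le F_\lambda(g^\circ),\qquad\varepsilon|\bar g-g^\circ|\le\delta .$$
Since $\lambda\mu(\bar g)\le F_\lambda(\bar g)<\theta'\lambda$, the point $\bar g$ is a local minimizer of $\psi$ relative to the whole graph of $A$.

The function $\psi$ is the sum of a smooth function and two continuous convex functions. Lemmas 2.3 and 2.4 therefore give $g$, $n\in\partial\mu(g)$, and $\nu$ such that
$$|g-\bar g|\le\varepsilon,\qquad Q(\nu)\le0,\qquad|\xi+\nu|\le2\varepsilon,\quad\text{where }\xi:=g-z+\lambda n .$$
Because $W^\circ$ is bounded, $\varepsilon|\xi|\le\delta+O(\varepsilon)$. Hence
$$Q(\xi)\le Q(\nu)+2\varepsilon|\xi|+2\varepsilon^2\le2\delta+O(\varepsilon).$$
On the other hand, $[n,g]=\mu(g)$ and (3.3) give
$$Q(\xi)=F_\lambda(g)-\lambda\big([z,n]-\lambda Q(n)\big)\ge F_\lambda(g)-\theta\lambda .$$
Finally,
$$F_\lambda(g)\ge F_\lambda(\bar g)-\varepsilon|\bar g-z|-O(\varepsilon)\ge m(\lambda)-\delta-O(\varepsilon).$$
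These three estimates yield $m(\lambda)\le\theta\lambda+3\delta+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves (3.4).

Choose $\gamma\in(\theta/\theta',1)$, and set $\lambda_j:=\gamma^j\lambda_0$. We have $m(\lambda_0)\le F_{\lambda_0}(0)=\theta\lambda_0$. If $m(\lambda_j)\le\theta\lambda_j$, then
$$m(\lambda_{j+1})\le m(\lambda_j)\le\theta\lambda_j<\theta'\lambda_{j+1},$$
and (3.4) gives $m(\lambda_{j+1})\le\theta\lambda_{j+1}$. Thus $m(\lambda_j)\to0$, which implies (3.2). ∎

**Theorem 3.2.** *Let $X$ be reflexive and $W\subset Z$ be an open convex set containing $0$. The following are equivalent:*

(i) *Every maximal monotone $A$ with $0\in A(0)$ is maximal in $W$.*

(ii) *$N_L$ is maximal in $W$ for every line $L\subset X$.*

(iii) *$Q(z)\le h_W(z-e)$ for every $z\in W$ and every null $e$.*

*Proof.* The implication (i)⇒(ii) is immediate.

For (ii)⇒(iii), suppose that $Q(z)>h_W(z-e)$ for some $z\in W$ and some null $e$. Choose a line $L$ with $e\in\operatorname{gph}(N_L)$. For every $g\in\operatorname{gph}(N_L)\cap W$,
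$$Q(z-g)=Q(z)-[z,g]=Q(z)-[z-e,g]>0.\tag{3.5}$$
But $z\notin\operatorname{gph}(N_L)$, because $Q(z)>h_W(z-e)\ge0$. So (ii) fails.

For (iii)⇒(i), let $z\in W$ and $\theta\in(\mu(z),1)$. Applying (iii) to $z/\theta$ and $e/\theta$ gives (3.1), and Proposition 3.1 applies. ∎

**Corollary 3.3.** *A maximal monotone operator $A$ on a Hilbert space is maximal in $B(\bar z;r,s)$ for every $\bar z\in\operatorname{gph}(A)$ and all $r,s>0$.*

*Proof.* After translation and scaling, it suffices to check Theorem 3.2(iii) for $W=\mathbf B$. Identify $X^*$ with $X$. Let $(x,x^*)\in\mathbf B$ and $\langle y^*,y\rangle=0$, and let $P$ be the orthogonal projection onto $\mathbb Ry$. Then
$$\langle x^*,x\rangle=\langle Px^*,x\rangle+\langle x^*,x-Px\rangle\le\|Px^*\|+\|x-Px\|\le\|x^*-y^*\|+\|x-y\|.\qquad∎$$

*Remark.* In Corollary 3.3 it is not enough that the product meets the graph. In Euclidean $\mathbb R^2$, let $A$ be the normal cone mapping of $\mathbb R\times\{0.96\}$. Its graph points in $\mathbf B$ are $g=((a,0.96),(0,b))$ with $|a|<0.28$ and $|b|<1$. The point $z=((0.8,0.5),(0.5,-0.8))\in\mathbf B$ is off the graph, yet
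$$Q(z-g)=0.5(0.8-a)+0.46(b+0.8)>0.26-0.092>0 .$$

*Remark.* Let $W=X\times V$, $z=(x,x^*)\in W$, and $e=(y,y^*)$ be null. If $h_W(z-e)$ is finite, then $y^*=x^*$, so $Q(z)=\langle x^*,x-y\rangle\le h_W(z-e)$. Thus Theorem 3.2 contains the reflexive (FP) theorem, and by symmetry the (FPV) theorem. Gossez's operator on $\ell_1$ fails (FP) [13, Example 4.5], so reflexivity cannot simply be deleted from Theorem 3.2.

## 4. The sharp localization constant

Recall that $X$ is *uniformly nonsquare* if
$$\sup\{\min(\|x+a\|,\|x-a\|):\|x\|\le1,\ \|a\|\le1\}<2 .$$
James [5] proved that every such space is reflexive.

**Proposition 4.1.** *One has $1\le\Lambda(X)\le(1+\sqrt2)/2$. The upper bound is attained if and only if $X$ is not uniformly nonsquare.*

*Proof.* Taking $\langle x^*,x\rangle=1$, $y=x$, and $y^*=0$ in (1.1) gives $\Lambda(X)\ge1$.

For any quadruple admissible in (1.1), write $x-y=\alpha a$ and $x^*-y^*=\beta a^*$, where $\alpha,\beta\ge0$ and $\|a\|=\|a^*\|=1$. Put $\ell:=\alpha+\beta$, which is positive. Expanding $\langle y^*,y\rangle=0$ gives
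$$\langle x^*,x\rangle=\alpha\langle x^*,a\rangle+\beta\langle a^*,x\rangle-\alpha\beta\langle a^*,a\rangle\le\ell+\alpha\beta\le\ell+\ell^2/4.\tag{4.1}$$
The quotient in (1.1) is thus at most $\min\{1/\ell,\,1+\ell/4\}$. The maximum of this function is $(1+\sqrt2)/2$, attained only at $\ell_0:=2(\sqrt2-1)$.

Suppose the quotients along some sequence tend to $(1+\sqrt2)/2$. Then $\ell\to\ell_0$ and $\langle x^*,x\rangle\to1=\ell_0+\ell_0^2/4$. By (4.1), $\alpha$ and $\beta$ both tend to $\sqrt2-1$, and
$$\langle x^*,x\rangle\to1,\quad\langle x^*,a\rangle\to1,\quad\langle a^*,x\rangle\to1,\quad\langle a^*,a\rangle\to-1.\tag{4.2}$$
Hence $\|x\pm a\|\to2$, and $X$ is not uniformly nonsquare.

Conversely, take a sequence of pairs $x,a$ in the closed unit ball with $\|x\pm a\|\to2$. Choose unit functionals $x^*$ and $a^*$ norming $x+a$ and $x-a$, respectively. Then (4.2) holds, so the polynomials $t\mapsto\langle x^*-ta^*,x-ta\rangle$ converge to $1-2t-t^2$. They therefore eventually have roots $t$ tending to $\sqrt2-1$. Taking $(y,y^*)=(x-ta,x^*-ta^*)$ gives $\Lambda(X)\ge1/\ell_0=(1+\sqrt2)/2$. ∎

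**Theorem 4.2.** *A number $\rho\ge1$ is a localization factor of $X$ if and only if $\rho\ge\Lambda(X)$. If $1\le\rho<\Lambda(X)$, there is a single line $L$ such that the property in Definition 1.2 fails for $A=N_L$ and $\bar z=0$ for all $r,s>0$.*

*Proof.* Let $\rho\ge\Lambda(X)$. We may assume $\bar z=0$ and $r=s=1$. Let $z\in\mathbf B$ be monotonically related to $\operatorname{gph}(A)\cap W$, where $W:=\rho\mathbf B$. Fix $\theta\in(\|z\|_\infty,1)$.

Suppose first that $X$ is reflexive. Applying (1.1) to $z/\theta$ gives, for every null $e$,
$$Q(z)\le\theta\Lambda(X)\|z-e\|_1\le\theta\,h_W(z-e).$$
Proposition 3.1 shows that $z\in\operatorname{gph}(A)$.

If $X$ is not reflexive, James's theorem and Proposition 4.1 give $\rho\ge(1+\sqrt2)/2$. We have $Q(z)\le\theta^2$ and
$$\|tz\|_\infty+\sqrt{t(1-t)\theta^2}\le\theta\left(t+\sqrt{t(1-t)}\right)\le\theta\,\frac{1+\sqrt2}2<\rho\quad\forall t\in[0,1].$$
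Lemma 2.2, with $g_0=0$ and $\kappa=\theta^2$, again gives $z\in\operatorname{gph}(A)$.

Now let $1\le\rho<\Lambda(X)$. There exist $z\in\mathbf B$ and a null $e$ with $Q(z)>\rho\|z-e\|_1$. Choose a line $L$ with $e\in\operatorname{gph}(N_L)$. By the computation (3.5), $z$ is monotonically related to $\operatorname{gph}(N_L)\cap\rho\mathbf B$ without lying in the graph. The graph is invariant under $(x,x^*)\mapsto(rx,sx^*)$, so the same failure occurs for all radii. ∎

*Example.* Let $X=\mathbb R^2$ with the maximum norm, $c:=\sqrt2-1$, and $L:=\mathbb R(1,c)$. The points of $\operatorname{gph}(N_L)\cap\rho\mathbf B$ are $g=(a(1,c),b(-c,1))$ with $|a|<\rho$ and $|b|<\rho/(1+c)$. For $\theta\in(0,1)$, the point $z=(\theta(1,1),\theta(0,1))\in\mathbf B$ is off the graph, and
$$Q(z-g)=\theta\big(\theta-ac-b(1-c)\big)>\theta(\theta-2c\rho).$$
For any $\rho<1/(2c)=(1+\sqrt2)/2$, the right side is positive when $\theta$ is close to $1$.

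## 5. Product neighborhoods

One might hope to avoid the loss in Theorem 4.2 by replacing the balls with other sets. We now determine all bounded open products that serve every quasidense operator through the origin. Neither convexity nor symmetry is assumed. We begin in the plane.

**Lemma 5.1.** *Let $E$ be two-dimensional. Let $U_0\subset E$ and $V_0\subset E^*$ be bounded open sets that contain $0$ and are star-shaped about it. Suppose that $N_L$ is maximal in $U_0\times V_0$ for every line $L\subset E$. Then $U_0$ is convex and symmetric, and*
$$V_0=\{\omega(\cdot,u):u\in U_0\}\tag{5.1}$$
*for some nonzero alternating bilinear form $\omega$ on $E$.*

*Proof.* Choose coordinates on $E$. Put $V':=\{u:\det(\cdot,u)\in V_0\}$ and $e_\theta:=(\cos\theta,\sin\theta)$. There are $2\pi$-periodic functions $a,b$, bounded above and away from zero, such that
$$U_0=\{te_\theta:0\le t<a(\theta)\},\qquad V'=\{te_\theta:0\le t<b(\theta)\}.$$

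Let $h,k>0$ with $h+k<\pi$, and let $0<\alpha<a(\theta-h)$ and $0<\beta<b(\theta+k)$. The point $(\alpha e_{\theta-h},\det(\cdot,\beta e_{\theta+k}))$ lies in $U_0\times V_0$ but not in the graph of $N_{\mathbb Re_\theta}$. By maximality, there are real numbers $s<a(\theta)$ and $t<b(\theta)$ with
$$0>\det(\alpha e_{\theta-h}-se_\theta,\ \beta e_{\theta+k}-te_\theta)=\alpha\beta\sin(h+k)-s\beta\sin k-t\alpha\sin h .$$
Dividing by $\alpha\beta$ and letting $\alpha,\beta$ increase to their bounds gives
$$\sin(h+k)\le\frac{a(\theta)}{a(\theta-h)}\sin k+\frac{b(\theta)}{b(\theta+k)}\sin h.\tag{5.2}$$

Take first $k=\pi/2$ and then $h=\pi/2$ in (5.2). We obtain a constant $C$ such that, uniformly in $\theta$ and for all small $h,k>0$,
$$\log a(\theta)-\log a(\theta-h)\ge-Ch,\qquad\log b(\theta)-\log b(\theta+k)\ge-Ck .$$
Thus $\log a(\theta)+C\theta$ and $-\log b(\theta)+C\theta$ are nondecreasing, and hence differentiable almost everywhere. At a common point of differentiability, (5.2) with $k=h\downarrow0$ reads
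$$2\cos h\le2+h\,\big(\log(a/b)\big)'(\theta)+o(h).$$
So the nondecreasing function $\log(a/b)(\theta)+2C\theta$ has derivative at least $2C$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Therefore $\log(a/b)$ is nondecreasing. Being periodic, it is constant, and $V'=cU_0$ for some $c>0$. This proves (5.1).

Inequality (5.2) now becomes
$$\frac{\sin(h+k)}{a(\theta)}\le\frac{\sin k}{a(\theta-h)}+\frac{\sin h}{a(\theta+k)}.$$
Since $\sin(h+k)\,e_\theta=\sin k\,e_{\theta-h}+\sin h\,e_{\theta+k}$, this says that the gauge of $U_0$ is subadditive on linearly independent pairs. On dependent pairs, subadditivity follows from nonnegativity and positive homogeneity. Hence $U_0$ is convex.

Finally, exchanging the two coordinates replaces $V'$ by $-V'$. The same argument then gives $-V'=c'U_0$ for some $c'>0$. Thus $-U_0=(c'/c)U_0$. Applying this identity twice shows that $c'=c$, so $U_0$ is symmetric. ∎

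Relation (5.1) describes the antinorm of a normed plane, which reverses Birkhoff orthogonality [9]. It is known that in higher dimensions such a reversal forces Euclidean norms; see [4, section 3.3]. We include the short argument that we need. It uses Kakutani's theorem [6]: a three-dimensional normed space is Euclidean if each of its planes is the range of a projection of norm one.

**Theorem 5.2.** *Let $U\subset X$ and $V\subset X^*$ be bounded open sets containing $0$. The following are equivalent:*

(i) *Every quasidense $A$ with $0\in A(0)$ is maximal in $U\times V$.*

(ii) *$\partial f$ is maximal in $U\times V$ for every proper lower semicontinuous convex function $f$ minimized at $0$.*

(iii) *One of the following holds:*

- (a) *$\dim X\ge3$, $U$ is the open unit ball of an equivalent Hilbert norm, and $V$ is an open ball about $0$ for its dual norm;*
- (b) *$\dim X=2$, $U$ is convex and symmetric, and $V=\{\omega(\cdot,u):u\in U\}$ for some nonzero alternating bilinear form $\omega$.*

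*Proof.* Subdifferentials are quasidense, so (i)⇒(ii). We prove (ii)⇒(iii) in three steps.

*Step 1: $U$ and $V$ are star-shaped about $0$.* Suppose that $x\in U$ and $\tau x\notin U$ for some $\tau\in(0,1)$. Let $f$ be the indicator function of the segment $[0,\tau x]$, and choose $x^*\in V$ with $\langle x^*,x\rangle>0$. Every $(y,y^*)\in\operatorname{gph}(\partial f)\cap(U\times V)$ has $y=sx$ with $0\le s<\tau$, and therefore $\langle y^*,x\rangle\le0$. So $(x,x^*)$ is monotonically related to all these points but is off the graph. This contradicts (ii).

If $x^*\in V$ and $\tau x^*\notin V$, use $f:=\tau\max\{x^*,0\}$ and a point $x\in U$ with $\langle x^*,x\rangle>0$. The graph points in $U\times V$ satisfy $y^*=sx^*$ with $0\le s<\tau$ and $\langle x^*,y\rangle\le0$. The same contradiction results.

*Step 2: reduction to planes.* Let $E\subset X$ be a plane. The sets $U_0:=U\cap E$ and $V_0:=\{x^*|_E:x^*\in V\}$ are bounded, star-shaped, and open in $E$ and $E^*$, respectively.

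Let $L\subset E$ be a line, $x\in U_0$, and $x^*\in V$. Suppose that $(x,x^*|_E)$ is monotonically related to the part of $L\times L^\perp\subset E\times E^*$ lying in $U_0\times V_0$. Then $(x,x^*)$ is monotonically related to $\operatorname{gph}(N_L)\cap(U\times V)$. By (ii), $x\in L$ and $x^*$ vanishes on $L$.

Lemma 5.1 therefore applies in every plane $E$. This proves (b) when $\dim X=2$. In general, it shows that $U$ is convex and symmetric, so $U$ is the open unit ball of an equivalent norm $\|\cdot\|_U$. It also shows that $\pi(x):=\sup_{x^*\in V}\langle x^*,x\rangle$ is a norm satisfying
$$\pi(x)=\max\{\omega_E(x,u):u\in E,\ \|u\|_U\le1\}\quad\forall x\in E,\tag{5.3}$$
where $\omega_E$ is a nonzero alternating form on $E$.

Next let $E'\subset X^*$ be a plane. Apply the same argument to $V\cap E'$ and to the image of $U$ under the surjective evaluation map $X\to(E')^*$. For a line $\mathbb Ry^*\subset E'$, the required maximality follows from that of $N_{\ker y^*}$, whose graph is $\ker y^*\times\mathbb Ry^*$. Thus each $V\cap E'$ is convex, and so is $V$.

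*Step 3: the case $\dim X\ge3$.* Let $Y$ be a three-dimensional subspace and $H\subset Y$ a plane. Choose $x\in Y\setminus H$ that minimizes $\pi$ on $x+H$. Given $y\in H\setminus\{0\}$, put $E:=\operatorname{span}\{x,y\}$.

By (5.3), the dual unit ball of $(E,\pi)$ is $\{\omega_E(\cdot,u):u\in E,\ \|u\|_U\le1\}$. The Hahn–Banach theorem gives such a $u$ with $\omega_E(x,u)=\pi(x)$ and $\omega_E(y,u)=0$. Hence $u$ is a nonzero multiple of $y$, and
$$\pi(x)=\omega_E(x,u+tx)\le\pi(x)\|u+tx\|_U\quad\forall t\in\mathbb R .$$
It follows that $\|y+tx\|_U\ge\|y\|_U$ for all $t$. So the projection of $Y$ onto $H$ along $x$ has norm one. By Kakutani's theorem and the parallelogram law, $\|\cdot\|_U$ is a Hilbert norm.

Now (5.3) shows that $\pi/\|\cdot\|_U$ is constant on each plane, and hence on $X\setminus\{0\}$. Since $X$ is reflexive, the open convex set $V$ is determined by its support function $\pi$. This proves (a).

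It remains to prove (iii)⇒(i). In case (a), use Corollary 3.3. In case (b), we check Theorem 3.2(iii) for $W=U\times V$. Let $z=(x,\omega(\cdot,x'))$ with $x,x'\in U$. We may assume $Q(z)=\omega(x,x')>0$. Any null point has the form $e=(su,\omega(\cdot,tu))$ with $u$ on the boundary of $U$. Write $u=\alpha x+\beta x'$. Convexity and symmetry give $|\alpha|+|\beta|\ge1$. The four points $g=(\pm u,\omega(\cdot,\pm u))$ lie in $\overline W$ and satisfy $[e,g]=0$. Therefore
$$h_W(z-e)\ge|\omega(u,x')|+|\omega(x,u)|=(|\alpha|+|\beta|)Q(z)\ge Q(z).\qquad∎$$

A two-dimensional normed space is a *Radon plane* when its open unit ball and that of its dual are related by (5.1); see [9]. Applying Theorem 5.2 to the unit balls and using Theorem 4.2 identifies the lower endpoint for $\Lambda$.

**Corollary 5.3.** *One has $\Lambda(X)=1$ if and only if $X$, with its given norm, is a Hilbert space or a Radon plane. In every other space there is a line $L$ such that $N_L$ is maximal in none of the sets $B(0;r,s)$, $r,s>0$.*

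The situation changes when the neighborhood may depend on the operator.

**Theorem 5.4.** *Let $A$ be quasidense, $\bar z\in\operatorname{gph}(A)$, and $r,s>0$. There are open sets $U\subset X$ and $V\subset X^*$ such that*
$$B(\bar z;r/4,s/4)\subset U\times V\subset B(\bar z;r,s)$$
*and $A$ is maximal in $U\times V$.*

*Proof.* We may assume $B(\bar z;r,s)=\mathbf B$. Put $G:=\operatorname{gph}(A)\cap\mathbf B$ and $d(g):=1-\|g\|_\infty$. Define
$$U:=\bigcup_{g=(y,y^*)\in G}B_X\big(y,d(g)^2/4\big),\qquad V:=\bigcup_{g=(y,y^*)\in G}B_{X^*}\big(y^*,d(g)^2/4\big).$$
The stated inclusions hold, and $\operatorname{gph}(A)\cap(U\times V)=G$.

Let $z=(x,x^*)\in U\times V$ be monotonically related to $G$. Choose two points of $G$ whose balls contain $x$ and $x^*$, respectively. Let $g_0$ be the one with the smaller value of $d$, and put $d_0:=d(g_0)$. Then $\|z\|_\infty\le1-3d_0/4$, and the same bound holds on the segment from $g_0$ to $z$.

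One component of $z-g_0$ has norm at most $d_0^2/4$, and the other has norm at most $2$. Hence $Q(z-g_0)\le\kappa:=d_0^2/2$. Since $\sqrt\kappa/2+d_0/4<3d_0/4$, Lemma 2.2 applies with $W=\mathbf B$ and $\eta=d_0/4$. Thus $z\in\operatorname{gph}(A)$. ∎

This supplies the product neighborhoods called for in the statement of [7, Theorem 3.3]. It also resolves, within the class of product neighborhoods, the shrinking problem raised in [18] for reflexive spaces.

**Corollary 5.5.** *Let $X$ be reflexive, and let $F$ be maximal in some neighborhood $W_0$ of $\bar z\in\operatorname{gph}(F)$. Then $F$ is maximal in arbitrarily small open product neighborhoods of $\bar z$. If $X$ is a Hilbert space, then $F$ is maximal in every $B(\bar z;r,s)\subset W_0$.*

*Proof.* Extend $\operatorname{gph}(F)\cap W_0$ to the graph of a maximal monotone operator $A$. Maximality in $W_0$ gives $\operatorname{gph}(A)\cap W_0=\operatorname{gph}(F)\cap W_0$. Now apply Theorem 5.4 or Corollary 3.3. ∎

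We do not know whether, for every maximal monotone operator on a reflexive space, arbitrarily small open product neighborhoods of this kind can be chosen convex.

## 6. Hölder tilt stability

We close by showing that the obstruction in Theorem 5.2 does not confine the stability equivalence of [18, Theorem 5.7] to Hilbert spaces. Related results beyond Hilbert spaces appear in [11, 17, 8], and we make no priority claim for this section.

Let $f$ be proper and lower semicontinuous, let $\partial f$ be its Clarke–Rockafellar subdifferential, and let $p>0$. Following [18], $\bar x$ is a *tilt-stable $p$-order minimizer* if, for some $r,\delta>0$, there is a $p$-Hölder map $M:B_{X^*}(0,\delta)\to B_X[\bar x,r]$ such that $M(0)=\bar x$ and $M(v^*)$ minimizes $f-v^*$ on the closed ball $B_X[\bar x,r]$.

By [18, Lemma 2.6], *$p$-order strong metric regularity* of $\partial f$ at $\bar x$ for $0$ can be stated as follows. There are a constant $C$ and points $x_{v^*}\in(\partial f)^{-1}(v^*)$, with $x_0=\bar x$, such that
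$$\|x-x_{v^*}\|\le C\,d(v^*,\partial f(x))^p\quad\text{for all }(x,v^*)\text{ near }(\bar x,0).\tag{6.1}$$

If $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$ [18, Definition 2.1], then there are $\sigma,\eta>0$ such that
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\sigma\|y-x\|^2\tag{6.2}$$
whenever $x^*\in\partial f(x)$ and $\|x-\bar x\|,\|y-\bar x\|,\|x^*\|<\eta$.

**Theorem 6.1.** *Let $X$ be any Banach space and $\bar x$ a local minimizer of $f$. Assume that $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$. Then $\bar x$ is a tilt-stable $p$-order minimizer if and only if $\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$.*

*Proof.* At a local minimizer, strong regularity implies tilt stability in every Banach space by [18, Theorems 4.3 and 5.3].

For the converse, take $\bar x=0$ and $\eta<\min\{r,\delta\}$. Let $\phi$ be the closed convex envelope of the function equal to $f$ on $B_X[0,r]$ and to $+\infty$ elsewhere. The map $M$ is a continuous selection of $\partial\phi^*$, so $\phi^*$ is differentiable on $B_{X^*}(0,\delta)$ with derivative $M$, as in [18, Proposition 5.1]. Hence, for $\|y^*\|<\delta$, we have $y^*\in\partial\phi(y)$ exactly when $y=M(y^*)$.

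Put $\tau:=1/(4\sigma)$. Given $(x,x^*)\in\operatorname{gph}(\partial f)$ and $\varepsilon>0$, quasidensity provides $(y,y^*)\in\operatorname{gph}(\partial\phi)$ with
$$\Delta\big(y-x,\tau(y^*-x^*)\big)\le\varepsilon .$$
By Lemma 2.1, there is $\eta'\in(0,\eta)$ such that $\|y\|,\|y^*\|<\eta$ whenever $\|x\|,\|x^*\|<\eta'$ and $\varepsilon$ is small. In that case $y=M(y^*)$, so $f(x)\ge f(y)+\langle y^*,x-y\rangle$. Adding (6.2) gives $\langle y^*-x^*,y-x\rangle\ge-\sigma\|y-x\|^2$. Therefore
$$\tfrac14\|y-x\|^2+\tfrac12\tau^2\|y^*-x^*\|^2\le\varepsilon .$$
Letting $\varepsilon\downarrow0$ yields $x=M(x^*)$.

For small $v^*$, the point $x_{v^*}:=M(v^*)$ is interior to $B_X[0,r]$, so $v^*\in\partial f(x_{v^*})$. Let $\|x\|<\eta'$, $\|v^*\|<\eta'/2$, and $x^*\in\partial f(x)$. If $\|x^*\|<\eta'$, then $x=M(x^*)$, and the Hölder property of $M$ bounds $\|x-x_{v^*}\|$ by a fixed multiple of $\|x^*-v^*\|^p$. Otherwise $\|x^*-v^*\|\ge\eta'/2$, while $\|x-x_{v^*}\|\le2r$. The two cases together give (6.1). ∎

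## References

[1] N. H. Chieu, G. M. Lee, B. S. Mordukhovich, and T. T. A. Nghia, *Coderivative characterizations of maximal monotonicity for set-valued mappings*, J. Convex Anal., 23 (2016), pp. 461–480.

[2] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), pp. 51–56.

[3] S. Fitzpatrick and R. R. Phelps, *Bounded approximants to monotone operators on Banach spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 9 (1992), pp. 573–595.

[4] T. Jahn, *Orthogonality in generalized Minkowski spaces*, arXiv:1605.02966, 2016.

[5] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. (2), 80 (1964), pp. 542–550.

[6] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math., 16 (1939), pp. 93–97.

[7] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat, *Local maximal monotonicity in variational analysis and optimization*, arXiv:2308.14193, version of August 2023.

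[8] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat, *Variational and strong variational convexity in infinite-dimensional variational analysis*, arXiv:2309.13779, 2023.

[9] H. Martini and K. J. Swanepoel, *Antinorms and Radon curves*, Aequationes Math., 72 (2006), pp. 110–138.

[10] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[11] B. S. Mordukhovich and T. T. A. Nghia, *Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces*, Nonlinear Anal., 86 (2013), pp. 159–180.

[12] T. Pennanen, *Local convergence of the proximal point algorithm and multiplier methods without monotonicity*, Math. Oper. Res., 27 (2002), pp. 170–191.

[13] R. R. Phelps, *Lectures on maximal monotone operators*, arXiv:math/9302209, 1993.

[14] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

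[15] S. Simons, *From Hahn–Banach to Monotonicity*, 2nd ed., Lecture Notes in Math. 1693, Springer, New York, 2008.

[16] S. Simons, *"Densities" and maximal monotonicity*, J. Convex Anal., 23 (2016), pp. 1017–1050.

[17] J.-C. Yao, X. Y. Zheng, and J. Zhu, *Stable minimizers of $\varphi$-regular functions*, SIAM J. Optim., 27 (2017), pp. 1150–1170.

[18] X. Y. Zheng and K. F. Ng, *Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials*, SIAM J. Optim., 25 (2015), pp. 416–438.
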